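# Extended Hessians of Pseudoconvex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avriel and Schaible sorted pseudoconvex functions into families according to the behavior of the extended Hessian $\nabla^2f+r\nabla f\nabla f^T$. For quadratic functions the families coincide. We determine what happens for polynomials of higher degree. A polynomial that is pseudoconvex on an open convex set, and is not constant in any direction, has a positive definite extended Hessian there outside an algebraic hypersurface. If its degree is at most three, it has one at every point. For quartics, with the number of variables unrestricted, the set where no positive semidefinite extended Hessian exists can be any constructible set, up to isomorphism. Convex transformability of strictly pseudoconvex quartics cannot be tested on affine subspaces of any fixed dimension, and deciding it is $\forall\mathbb R$-hard. We also show that an inclusion whose strictness was left open in the Avriel–Schaible report is strict, first in degree four.

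## 1. Introduction

A pseudoconvex function is easiest to work with when an increasing change of scale makes it convex. Conditions for such a change of scale go back to Fenchel [7]; see also Kannai [10] and Schaible and Zang [14]. Avriel and Schaible [3] described the steps between pseudoconvexity and convex transformability by means of extended Hessians and bordered determinants. Throughout, $C$ is a nonempty open convex subset of $\mathbb R^n$.

**Definition 1.** A differentiable function $f$ is *pseudoconvex* (pcx) on $C$ if $(x'-x)^T\nabla f(x)\ge0$ implies $f(x')\ge f(x)$ for all $x,x'\in C$. It is *strictly pcx* if the conclusion is strict whenever $x'\ne x$.

For twice continuously differentiable $f$, the extended Hessian is
$$H(x;r)=\nabla^2f(x)+r\,\nabla f(x)\nabla f(x)^T .$$
For a nonempty index set $\gamma$, let $H_\gamma$ be the corresponding principal minor of $\nabla^2f$. Let $D_\gamma$ be the determinant of the same submatrix bordered by the gradient, with a zero in the corner. We write $H_n,D_n$ when $\gamma=\{1,\dots,n\}$. The families of [3] are:

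- $P$: the pcx functions.
- $H$: functions with a positive semidefinite $H(x;r(x))$ at every $x\in C$.
- $H_c$: functions in $H$ for which $r$ can be chosen continuous.
- $T$: functions for which $G\circ f$ is convex for some $G\in C^2$ with $G'>0$.
- $D$: functions such that, for every $\gamma$, $D_\gamma\le0$ on $C$ and $H_\gamma\ge0$ near each zero of $D_\gamma$.
- $P^S$ and $H^S$: the strictly pcx functions, and those with a positive definite extended Hessian at every point.

It is shown in [3] that
$$T\subset H_c,\qquad D\subset H_c\subset H\cap P\subset P,\qquad H^S\subset P^S. \tag{1.1}$$
For quadratic functions all these inclusions are equalities [3, 13]. The examples of [3] that separate $H_c$ from $P$ are $x_2/x_1$ and an oscillating function. The report leaves open whether $D\ne H_c$.

We ask how much of the quadratic situation is due to the function being a polynomial, and how much to its degree. We have not seen this question treated. Cubic functions were considered by Schaible [12], a note we know through its use in [3], where a cubic separates $T$ from $H_c$. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] proved that an odd degree polynomial that is quasiconvex on all of $\mathbb R^n$ depends on a single linear form. This leaves open the case of proper subdomains, which is already the interesting case for quadratics.

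In Section 2 we show that a pcx polynomial whose bordered determinant $D_n$ vanishes identically is constant in some direction. This extends the theorem of Slot, Steurer and Wiedmer [15] on the Hessian determinant of polynomials convex on all of $\mathbb R^n$; we need only pseudoconvexity on a ball. In Section 3 we prove that $D=H_c=P$ and $H^S=P^S$ for cubics. In Section 4 we construct strictly pcx quartics whose extended Hessians fail in a prescribed way. Section 5 gives the exact degrees and dimensions in which the inclusions between $T$, $D$, $H_c$, $H\cap P$ and $P$ are strict.

## 2. Pseudoconvexity of polynomials

Subscripts denote directional derivatives. At a given point $x$ we put $p=\nabla f(x)$ and $Q=\nabla^2f(x)$. Define
$$r_0(x)=\inf\{r\ge0: H(x;r)\text{ is positive semidefinite}\},\qquad N(f)=\{x\in C:r_0(x)=+\infty\}.$$
Thus $f\in H$ means that $N(f)$ is empty. By a partition of unity, $f\in H_c$ means that $r_0$ is locally bounded. If $r_0\le r$ on a convex set and $r>0$, then $e^{rf}$ is convex on that set.

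A pcx function satisfies
$$z^Tp=0\ \Longrightarrow\ z^TQz\ge0 \tag{2.1}$$
at every point of $C$ [3, Prop. 1]. Applying (2.1) to the vector $f_az-f_za$ gives, for any directions $a$ and $z$,
$$\kappa:=f_a^2f_{zz}-2f_af_zf_{az}+f_z^2f_{aa}\ge0\quad\text{on }C. \tag{2.2}$$

In the other direction we use the following test: *if every stationary point of the restriction of $f$ to a line is a strict local minimum of that restriction, then $f$ is strictly pcx.* Indeed, if $(x'-x)^T\nabla f(x)\ge0$ and $f(x')\le f(x)$ with $x'\neq x$, then the restriction to $[x,x']$ has an interior maximum.

**Definition 2.** For $f$ defined on $\mathbb R^n$, let
$$K(x)=\{z:z^Tp=0,\ z^TQz=0\},\qquad L=\{z:f_z\equiv0\}.$$

Clearly $L\subset K(x)$, and $\nabla^2f$ annihilates $L$ everywhere. Under (2.1), $K(x)$ is the subspace of those $z\in p^\perp$ for which $Qz$ is a multiple of $p$. The first proposition is standard linear algebra; compare [5].

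**Proposition 1.** *Suppose (2.1) holds at $x$. Then $r_0(x)<\infty$ if and only if $Q$ annihilates $K(x)$. In that case $H(x;r)$ is positive semidefinite with kernel $K(x)$ for all large $r$.*

*Proof.* If $H(x;r)$ is positive semidefinite and $z\in K(x)$, then $z^TH(x;r)z=0$. Hence $0=H(x;r)z=Qz$.

Conversely, if $Q$ annihilates $K(x)$, so does every $H(x;r)$. On $K(x)^\perp$ the form $Q$ is positive at all nonzero vectors orthogonal to $p$. By the Finsler–Debreu lemma [6], $H(x;r)$ is positive definite on $K(x)^\perp$ for large $r$. ∎

Call a set *constructible* if it is a finite Boolean combination of zero sets of real polynomials. By Proposition 1, for pcx $f$ we have $x\in N(f)$ exactly when $p\ne0$ and the system $Qz=p,\ p^Tz=0$ is solvable. These are rank conditions. So for a pcx polynomial, $N(f)$ is the intersection of $C$ with a constructible set.

**Proposition 2.** *Let $f$ be real analytic on $\mathbb R^n$ and pcx on $C$. If $f$ is constant on a line that meets $C$, then so is $\nabla f$.*

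*Proof.* Write the line as $x+sz$ with $x\in C$. Fix a direction $a$ and put $\mu(s)=f_a(x+sz)$. On the line $f_z=f_{zz}=0$, so $\kappa=0$. By (2.2), the derivative of $\kappa$ in the direction $a$ vanishes at these points for small $s$. This reads
$$\mu\,(\mu\mu''-2\mu'^2)=0 .$$
If $\mu\not\equiv0$, then $(1/\mu)''=0$ on some interval. Hence $\ell\mu=1$ there for an affine function $\ell$, and by analyticity $\ell\mu=1$ on $\mathbb R$. So $\ell$ has no zero, and $\mu$ is constant. ∎

The next proof follows the null directions along straight lines, as in the cylinder theorem of Hartman and Nirenberg [9]. Analyticity takes the place of their completeness assumption.

**Proposition 3.** *Let $f$ be real analytic on $\mathbb R^n$ and pcx on $C$. There is an analytic function $\Delta\not\equiv0$, polynomial if $f$ is, with the following property. At every $x\in C$ with $\Delta(x)\ne0$, we have $K(x)=L$, and $r_0$ is bounded near $x$. If $L=\{0\}$, one may take $\Delta=D_n$.*

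*Proof.* The function $f$ depends only on the projection of $x$ onto $L^\perp$. We may therefore assume that $f$ is nonconstant and $L=\{0\}$.

On $C$, we have $D_n(x)\ne0$ if and only if $p\ne0$ and $K(x)=\{0\}$. At such a point some $H(x;r)$ is positive definite by Proposition 1, and it remains so nearby. It is thus enough to find a point with $p\ne0$ and $K(x)=\{0\}$.

Choose a ball $U\subset C$ on which $\dim K$ is constant and any two gradients have positive inner product. The subspace $K(x)$ is the kernel of the differential of
$$\Phi=(f,\ \nabla f/|\nabla f|).$$
By the constant rank theorem, $K$ depends smoothly on $x\in U$. Moreover, the fiber of $\Phi|_U$ through $x$ is a submanifold with tangent space $K(x)$.

This fiber is the set of minimizers of $f$ on $U\cap(x+p^\perp)$. To see this, note first that $x$ is a minimizer, by pseudoconvexity. Any other minimizer has the same value and a gradient parallel to $p$. Conversely, if $\Phi(x')=\Phi(x)$, quasiconvexity gives both $p^T(x'-x)\le0$ and $p^T(x-x')\le0$, so $x'$ is a minimizer.

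The fiber is therefore convex, and hence an open subset of $x+K(x)$. By analyticity $f$ is constant on all of $x+K(x)$. Proposition 2 now gives
$$\nabla f(x+z)=\nabla f(x),\qquad \nabla^2f(x+z)\,k=0\qquad\text{for all }z,k\in K(x). \tag{2.3}$$

Let $z(x)\in K(x)$ be a smooth vector field on $U$, with Jacobian matrix $Z$. Differentiating $\nabla f(x+sz(x))=\nabla f(x)$ with respect to $x$, we obtain
$$\nabla^2f(x+sz)\,(I+sZ)=Q\qquad\text{for all }s\in\mathbb R. \tag{2.4}$$
The derivative of (2.4) at $s=0$ shows that $QZ$ is symmetric. Differentiating $z^T\nabla f=0$ and using $Qz=0$ gives $Z^Tp=0$. Thus $Z$ maps $\mathbb R^n$ into $p^\perp$. For $k\in K(x)$ we have $QZk=Z^TQk=0$, so $Zk\in K(x)$.

Consequently $Z$ induces a self-adjoint operator on $p^\perp/K(x)$, with the inner product defined by $Q$. If this operator is not zero, then
$$Zv=\lambda v+k\qquad\text{with }\lambda\ne0,\quad v\in p^\perp\setminus K(x),\quad k\in K(x).$$
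Apply (2.4) to $v$ with $s=-1/\lambda$. By (2.3) we get $Qv=s\,\nabla^2f(x+sz)k=0$, which contradicts $v\notin K(x)$. Hence $Z$ maps $p^\perp$ into $K(x)$. For any $a\in\mathbb R^n$ it follows that
$$(Za)^TQ(Za)=a^TQZ(Za)=0,$$
so $Za\in K(x)$.

We have shown that every derivative of a section of $K$ lies in $K$. Apply this to the columns of the orthogonal projector $\Pi(x)$ onto $K(x)$. Each partial derivative $\Pi'$ satisfies $(I-\Pi)\Pi'=0$, and by symmetry $\Pi'(I-\Pi)=0$. Also $\Pi\Pi'\Pi=0$, because $\Pi^2=\Pi$. Hence $\Pi'=0$, and $K$ is constant on $U$. For $z\in K$, the derivative $f_z$ vanishes on $U$ and therefore everywhere. Thus $K=L=\{0\}$. ∎

Analyticity on $C$ alone is not enough: for $x_2/x_1$ on $\{x_1>0\}$ one has $N(f)=C$ [3, Ex. 1].

Applied to $g(x)-t$, Proposition 3 shows that a polynomial $g$ which is convex on some ball and satisfies $\det\nabla^2g\equiv0$ has a constant directional derivative. For $g$ convex on all of $\mathbb R^n$ this is the result of [15]. Without a convexity assumption it is Hesse's claim, which Gordan and Noether [8] disproved.

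## 3. Pseudoconvexity of cubic functions

The Hessian of a convex cubic is an affine family of semidefinite matrices, so its kernel is the same at all points of $C$. For a pcx cubic the Hessian may be indefinite and the subspace $p^\perp$ moves with $x$. Nevertheless $K(x)$ does not move.

**Proposition 4.** *If a polynomial $f$ of degree at most three is pcx on $C$, then $K(x)=L$ for every $x\in C$.*

*Proof.* We may take $x=0$ and $f(0)=0$. Let $z\in K(0)$. Then $f(sz)$ is a multiple of $s^3$. By pseudoconvexity it has a local minimum at $s=0$, so it vanishes identically. By Proposition 2, $\nabla f(sz)$ is constant. Hence $Qz=0$ and $f_{zza}=0$ for all $a$. It follows that $f_{zz}\equiv0$ and that $f_z$ is a homogeneous quadratic form $q$. We must show that $q=0$.

Suppose $q\ne0$. If both $p$ and $Q$ were zero, $f$ would be a cubic form with a local minimum at the origin, and so $f=0$. We can therefore choose $a$ with $\sigma=q(a)\ne0$ such that
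$$g(s):=f(sa)=cs^m+O(s^{m+1}),$$
where either $m=1$ and $c\ne0$ (when $p\neq0$), or $m=2$ and $c>0$ (when $p=0$).

At the point $sa$ we have $f_z=\sigma s^2$, $f_{az}=2\sigma s$, $f_a=g'$ and $f_{aa}=g''$. Therefore
$$\kappa(sa)=\sigma^2s^3(sg''-4g')=m(m-5)\,c\,\sigma^2s^{m+2}+O(s^{m+3}).$$
In both cases this is negative for some arbitrarily small $s$, contrary to (2.2). ∎

**Proposition 5.** *For a polynomial $f$ of degree at most three, the following are equivalent:*

1. *$f$ is pcx on $C$.*
2. *For every $x\in C$, the conditions $z^T\nabla f(x)=0$ and $z\notin L$ imply $z^T\nabla^2f(x)z>0$.*
3. *For every $x\in C$ and every $\gamma$ we have $D_\gamma(x)\le0$; and if $D_\gamma(x)=0$, then either $H_\gamma(x)>0$ or $H_\gamma\equiv0$.*

*Consequently $D=H_c=P$ and $H^S=P^S$ for such polynomials.*

*Proof.* By Proposition 4 and (2.1), statement 1 implies statement 2.

Assume statement 2. By Proposition 1, $H(x;r)$ is positive semidefinite with kernel $L$ for all large $r$. Its principal minors are $H_\gamma(x)-rD_\gamma(x)$ [3, Prop. 10], so $D_\gamma(x)\le0$. If the coordinate subspace indexed by $\gamma$ contains a nonzero vector of $L$, then $H_\gamma\equiv0$. Otherwise the minor is positive, and $D_\gamma(x)=0$ forces $H_\gamma(x)>0$. This proves statement 3.

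Statement 3 implies $f\in D$, and $D\subset H_c\subset P$ by (1.1). Finally, a strictly pcx function has $L=\{0\}$, so $H(x;r)$ is positive definite for large $r$. ∎

In particular, a pcx cubic becomes convex on each compact convex subset of $C$ after a transformation $e^{rf}$.

Furthermore, a cubic is pcx in some neighborhood of $x$ if and only if statement 2 holds at the single point $x$. The reason is that positive definiteness of $H(x;r)$ on $L^\perp$ persists nearby. This test requires only linear algebra. Ahmadi and Zhang [2] found a comparable tractability of cubics for the recognition of local minima.

## 4. Pseudoconvexity of quartic functions

We now write points as $(x,y)\in\mathbb R^m\times\mathbb R^k$ and directions as $(\xi,\eta)$, and we put $u=|x|^2-1$. Let $A(x)$ be a matrix with $k$ columns whose entries are affine in $x$. Assume that for some $\Lambda\ge1$ and all $x,\eta$,
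$$\|A(x)\|\le\tfrac14(1+|x|),\qquad \big||x|-1\big|\,|\eta_1|\le\Lambda\,|A(x)\eta|. \tag{4.1}$$
Consider the quartics
$$F=u+\tfrac14u^2+|A(x)y|^2+|y|^4,\qquad f=F+\varepsilon uy_1+\varepsilon^2uy_1^2 . \tag{4.2}$$
Adding convex quartic terms to absorb the mixed derivatives of a biquadratic form, as in $F$, is a device of [1]. The two further terms in $f$ are chosen to destroy convex transformability while preserving pseudoconvexity.

Let $\Omega=\{|x|\le2,\ |y|\le2\}$. Let $R(x,y)$ be the least $R\ge0$ such that
$$\eta_1^2\le R\,\big(|A(x)\eta|^2+|y|^2|\eta|^2\big)\quad\text{for all }\eta,$$
with $R(x,y)=+\infty$ if there is none.

**Proposition 6.** *There are absolute constants $b>0$ and $c_0\in(0,1]$, with $c_0$ rational, such that the following holds for $\varepsilon=c_0/\Lambda$. The quartic $f$ is strictly pcx on $\mathbb R^{m+k}$ and has compact level sets. Moreover,*
$$r_0=0\ \text{ outside }\Omega,\qquad r_0\le4\varepsilon^2R\ \text{ on }\Omega, \tag{4.3}$$
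$$r_0(x,0)\ge\varepsilon^2R(x,0)/b-b\qquad\text{for }\tfrac12\le|x|\le2. \tag{4.4}$$

*Proof.* Let $d$ and $d^2$ denote the first and second derivatives in the direction $(\xi,\eta)$. Write $A=A(x)$ and $A'=A(\xi)-A(0)$, and set
$$E=(1+|x|^2)|\xi|^2+|y|^2|\eta|^2+|A\eta|^2+|A'y|^2 .$$
In this proof all constants implied by $O(\cdot)$ are absolute. Replacing $x$ by $s\xi$ in (4.1) and letting $s\to\infty$ gives
$$\|A'\|\le\tfrac14|\xi|,\qquad |\xi||y_1|\le\Lambda|A'y|\le\Lambda\sqrt E. \tag{4.5}$$
We also have $|du|\le2\sqrt E$ and $|y||\eta|\le\sqrt E$.

Direct computation gives
$$\begin{aligned}d^2F={}&(1+|x|^2)|\xi|^2+2(x^T\xi)^2+4|y|^2|\eta|^2+8(y^T\eta)^2+2|A\eta|^2+2|A'y|^2\\&+4(A\eta)^T(A'y)+4(Ay)^T(A'\eta).\end{aligned}$$
The first line lies between $E$ and $12E$. The second is at most $\frac12(1+|x|)|\xi||y||\eta|\le E/2$ in absolute value. Thus $E/2\le d^2F\le13E$.

Put $w=du+\varepsilon u\eta_1$. By (4.5) and $\varepsilon\Lambda\le1$,
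$$\begin{aligned}d^2f-d^2F&=2\varepsilon\eta_1w+2\varepsilon|\xi|^2y_1+2\varepsilon^2|\xi|^2y_1^2+4\varepsilon^2y_1\eta_1\,du\\&=2\varepsilon\eta_1w+O(\varepsilon\Lambda E).\end{aligned} \tag{4.6}$$

Outside $\Omega$ we have $(1+|x|)|\eta_1|\le3\Lambda\sqrt E$. This follows from (4.1) if $|x|>2$, and from $|y||\eta|\le\sqrt E$ if $|x|\le2<|y|$. Hence $\eta_1w=O(\Lambda E)$ outside $\Omega$.

On $\Omega$, (4.1) gives $|u\eta_1|\le3\Lambda|A\eta|\le3\Lambda\sqrt E$. Also
$$df-w=\tfrac12u\,du+2(Ay)^T(A\eta+A'y)+4|y|^2y^T\eta+(\varepsilon y_1+\varepsilon^2y_1^2)\,du+2\varepsilon^2uy_1\eta_1 .$$
The first term on the right, multiplied by $\eta_1$, is $O(\Lambda E)$. Each of the others is $O(\Lambda|y|\sqrt E)$, and $|y||\eta_1|\le\sqrt E$. Hence $\eta_1w=\eta_1\,df+O(\Lambda E)$ on $\Omega$.

Let $\chi$ be the indicator function of $\Omega$. Since $\varepsilon\Lambda=c_0$, for sufficiently small $c_0$ these estimates and (4.6) yield
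$$\tfrac14E\ \le\ d^2f-2\varepsilon\chi\,\eta_1\,df\ \le\ 14E . \tag{4.7}$$

Suppose $df=0$ in a nonzero direction. If $E>0$, then $d^2f>0$. If $E=0$, then $\xi=0$, $y=0$ and $A\eta=0$, so $u\eta_1=0$ by (4.1). In that case $f(x,t\eta)=f(x,0)+t^4|\eta|^4$. In both cases the restriction to the line has a strict local minimum, so $f$ is strictly pcx. The leading form of $f$ is at least $\frac14|x|^4+|y|^4$, so the level sets are compact.

Outside $\Omega$, (4.7) gives $r_0=0$. On $\Omega$, if $R<\infty$, then $|\eta_1|\le\sqrt{RE}$, and
$$d^2f+4\varepsilon^2R\,(df)^2\ge\big(\tfrac12\sqrt E-2\varepsilon\sqrt R\,|df|\big)^2\ge0 .$$
This proves (4.3).

Finally let $y=0$ and $\frac12\le|x|\le2$, so that $df=(2+u)x^T\xi+\varepsilon u\eta_1$. Given $\eta$ and $\tau\in\mathbb R$, choose $\xi$ parallel to $x$ with $df=\tau$. Then $|\xi|\le2|\tau|+6|A\eta|$, so $14E\le b(\tau^2+|A\eta|^2)$ for an absolute constant $b$. If the extended Hessian with multiplier $r\geq 0$ is positive semidefinite, (4.7) gives
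$$0\le b|A\eta|^2+2\varepsilon\eta_1\tau+(b+r)\tau^2\quad\text{for all }\tau .$$
Thus $\varepsilon^2\eta_1^2\le b(b+r)|A\eta|^2$ for all $\eta$, which is (4.4). ∎

We have $R(x,y)\le|y|^{-2}$ and $R(x,0)\le\Lambda^2(|x|-1)^{-2}$. Proposition 6 therefore gives
$$N(f)=\{(x,0):|x|=1,\ A(x)\eta=0\text{ for some }\eta\text{ with }\eta_1\ne0\}. \tag{4.8}$$

The next result excludes nonsmooth transformations as well. The integrability argument in it is classical [7, 10].

**Proposition 7.** *Let $f$ be as in Proposition 6. Suppose that for some $c>0$,*
$$\sup\{R(x,0):|x|=1+\sigma\}\ge c/\sigma^2\quad\text{for all small }\sigma>0. \tag{4.9}$$
*Then $G\circ f$ is not convex for any strictly increasing function $G$. Condition (4.9) holds whenever $N(f)\neq\emptyset$.*

*Proof.* Since $f(x,0)=u+u^2/4$, it follows from (4.4) and (4.9) that
$$\alpha(t):=\sup\{r_0(x,y):f(x,y)=t\}\ge c'/t^2$$
for some $c'>0$ and all small $t>0$.

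Suppose $G\circ f$ is convex. Restrict it to the ray $(se_1,0)$ near $s=1$, where $f$ has positive derivative. We see that near $0$, $G$ is a strictly increasing convex function composed with a smooth function of positive derivative. So at almost every $t$ near $0$, $G$ has a second order Taylor expansion. Moreover, $G'$ is bounded below by a positive constant and $G''$ is integrable.

At such a level $t$, convexity of $G\circ f$ makes $G'(t)\nabla^2f+G''(t)\nabla f\nabla f^T$ positive semidefinite wherever $f=t$. Hence $\alpha\le|G''|/G'$ almost everywhere near $0$. This contradicts $\alpha(t)\ge c'/t^2$.

For the last assertion, take $x$ and $\eta$ as in (4.8). Then $|A((1+\sigma)x)\eta|\le\sigma|\eta|/4$, which gives (4.9). ∎

To apply these propositions we use the usual linearization of a polynomial matrix. Let $M(x)=\sum_{|\nu|\le\delta}M_\nu x^\nu$, with $\delta\ge1$, act on vectors $\zeta$. Let $\eta=(\eta^\nu)_{|\nu|\le\delta}$ consist of one such vector for each multi-index. Write $\eta^0=\zeta$ and order the coordinates so that $\eta_1=\zeta_1$. Let $A_0(x)\eta$ be the list of the expressions
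$$\eta^{\nu+e_i}-x_i\eta^\nu\quad(|\nu|<\delta,\ 1\le i\le m),\qquad\sum_\nu M_\nu\eta^\nu,\qquad\sum_ix_i\eta^{e_i}_1-\zeta_1 .$$
Let $\Lambda$ be four times the sum of the absolute values of all coefficients of $A_0$, and put $A=A_0/\Lambda$. The identity
$$u\zeta_1=\Big(\sum_ix_i\eta_1^{e_i}-\zeta_1\Big)-\sum_ix_i\big(\eta_1^{e_i}-x_i\zeta_1\big)$$
shows that (4.1) holds. We call the resulting $f$ the *quartic associated with $M$*.

For $|x|\le2$, induction on $|\nu|$ bounds $|\eta^\nu-x^\nu\zeta|$ by a constant multiple of $|A(x)\eta|$. Hence, with $c$ depending on $M$,
$$|M(x)\zeta|^2+u^2\zeta_1^2\le c\,|A(x)\eta|^2\qquad(|x|\le2). \tag{4.10}$$
On the other hand,
$$|M(x)\zeta|^2+u^2\zeta_1^2=\Lambda^2|A(x)\eta|^2\qquad\text{if }\eta^\nu=x^\nu\zeta\text{ for all }\nu . \tag{4.11}$$
Thus (4.8) becomes
$$N(f)=\{(x,0):|x|=1,\ M(x)\zeta=0\text{ for some }\zeta\text{ with }\zeta_1\ne0\}. \tag{4.12}$$

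We saw in Section 2 that $N(f)$ is constructible for a polynomial pcx on the whole space. Quartics realize every possibility.

**Proposition 8.** *Let $W$ be a constructible subset of the unit sphere in $\mathbb R^m$. For some $k$ there is a strictly pcx quartic $f$ on $\mathbb R^{m+k}$, with compact level sets, such that $N(f)=W\times\{0\}$.*

*Proof.* Consider the sets of the form $\{x:B(x)v=h(x)\text{ is solvable}\}$, where $B$ is a polynomial matrix and $h$ a polynomial vector. Zero sets of polynomials are of this form, with $B=0$. The class is closed under intersection, by forming block diagonal systems. It is closed under complement, because $Bv=h$ is unsolvable exactly when $B^Tv'=0,\ h^Tv'=1$ is solvable.

Hence $W$ is of this form. Take $M=(-h,\ B)$ and use (4.12). ∎

By stereographic projection, every constructible subset of $\mathbb R^{m-1}$ is isomorphic to such a set $W$.

By [3, Prop. 3], a pcx polynomial becomes convex on each compact segment after a transformation $e^{rf}$. One might hope that testing on planes, or on subspaces of some larger fixed dimension, would detect convex transformability. It does not.

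**Proposition 9.** *For every $j\ge1$ there is a strictly pcx quartic $f\in H$ on some $\mathbb R^n$, with compact level sets, such that:*

1. *on each $j$-dimensional affine subspace, $e^{rf}$ is convex for some $r>0$ depending on the subspace;*
2. *$G\circ f$ is not convex on $\mathbb R^n$ for any strictly increasing $G$.*

*Proof.* Let $m=j+2$ and $\zeta\in\mathbb R^2$. Let $M(x)\zeta$ have the components
$$\zeta_1-x_1^{j+1}\zeta_2,\qquad(x_i-x_1^i)\zeta_2\quad(2\le i\le j+1),\qquad x_1^{j+2}\zeta_2 ,$$
and let $f$ be the associated quartic. Put
$$a(x)=\Big(x_1^{2j+4}+\sum_{i=2}^{j+1}(x_i-x_1^i)^2\Big)^{1/2},\qquad\rho(x)=|x_1|^{j+1}/a(x),$$
with $\rho=0$ when $x_1=0$. Then $|\zeta_1|\le(1+\rho)|M(x)\zeta|$. By (4.10) and (4.3), $r_0$ is at most a constant multiple of $(1+\rho)^2$ everywhere. In particular $f\in H$.

On any $j$-dimensional affine subspace there is a nontrivial relation $\beta_0+\sum_{i=1}^{j+1}\beta_ix_i=0$. The nonzero polynomial $\pi(s)=\beta_0+\sum_i\beta_is^i$ then satisfies $|\pi(x_1)|\le|\beta|\,a(x)$ on the subspace. As $\deg\pi\le j+1$, the ratio $|s|^{j+1}/|\pi(s)|$ is bounded for small $s\ne0$. So $\rho$ is bounded on the part of the subspace where $|x_1|$ is small. On the rest we use $\rho\le1/|x_1|$. Thus $r_0$ is bounded on the subspace, which proves 1.

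For small $\sigma>0$, take $x_i=\sigma^i$ for $i\le j+1$, and choose $x_m$ so that $|x|=1+\sigma$. With $\zeta=(1,\sigma^{-j-1})$ we have $|M(x)\zeta|=\sigma$ and $u=2\sigma+\sigma^2$. By (4.11), condition (4.9) holds. Proposition 7 gives 2. ∎

Deciding convexity or pseudoconvexity of a quartic is NP-hard [1]. Deciding convexity is in fact complete for $\forall\mathbb R$, the universal theory of the reals [4]. The hard instances in [1] are forms, for which convexity and quasiconvexity agree. They therefore give no information once pseudoconvexity is known.

**Proposition 10.** *Let the input be a quartic $f$ with rational coefficients that is promised to be strictly pcx on $\mathbb R^n$ with compact level sets, where $n$ is part of the input. It is $\forall\mathbb R$-hard to distinguish between the following cases:*

1. *$e^{rf}$ is convex for some $r>0$;*
2. *$f\notin H$, and $G\circ f$ is not convex for any strictly increasing $G$.*

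*Proof.* It is $\exists\mathbb R$-complete to decide whether rational polynomials $q_1,\dots,q_l$ of degree at most two have a common zero in the closed unit ball [11]. After adding one variable that does not occur in them, we may replace the ball by the unit sphere.

Let $M(x)$ be the column $(q_1,\dots,q_l)^T$, with $\delta=2$. Since $c_0$ is a fixed rational number, the associated quartic is computable in polynomial time.

If there is no common zero on the sphere, then $|M(x)|^2+u^2$ has a positive minimum on $\{|x|\le2\}$. By (4.10) and (4.3), $r_0$ is bounded, and we are in case 1. If there is a common zero, then $N(f)\ne\emptyset$ by (4.12), and Proposition 7 gives case 2. ∎

## 5. Relations between the families

The constructions above use many variables. Two variables already suffice to separate the families.

**Example 1** ($P\ne H\cap P$). In Proposition 6 take $m=k=1$, $A(x)=(x-1)/4$ and $\Lambda=4$. This gives a strictly pcx quartic on $\mathbb R^2$, and $N(f)=\{(1,0)\}$ by (4.8).

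**Example 2** ($H\cap P\ne H_c$). Let
$$f=x_1^4+a(x_1)x_2^2,\qquad a(x_1)=1+3x_1+8x_1^2,\qquad C=\{x\in\mathbb R^2:|x_1|<1/50\}.$$
Then
$$-D_2=2a\,\big[16x_1^6+8(3+6x_1+8x_1^2)\,x_1^2x_2^2+(5-192x_1-512x_1^2)\,x_2^4\big].$$
This is positive on $C\setminus\{0\}$, and the origin is a strict global minimum. So $f$ is strictly pcx, and $f\in H$ by Proposition 1.

On the line $x_1=0$ we have $\det H(x;r)=-4x_2^2+10rx_2^4$. Hence $r_0(0,x_2)\ge2/(5x_2^2)$ for $x_2\neq0$, and $f\notin H_c$.

**Example 3** ($H_c\ne D$). Let $f=x_1^4-x_2^2$ on $C=\{x_2>x_1^2\}$. The function $-(x_2^2-v^2)^{1/2}$ is convex on $\{x_2>|v|\}$ and nondecreasing in $v\ge0$. Substituting $v=x_1^2$ shows that $-\sqrt{-f}$ is convex, so $f\in T\subset H_c$.

However, $D_2=32x_1^6-48x_1^2x_2^2$ vanishes on the line $x_1=0$, while $H_2=-24x_1^2$ is negative off that line. Thus $f\notin D$. This settles the question in [3, Section 3].

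**Example 4** ($H_c\ne T$). The cubic $f=x^2-x^3$ is pcx on $(-1,2/3)$, so it lies in $H_c$ by Proposition 5. As $x\to2/3$, we have $r_0\to\infty$, while $f$ tends to $4/27$, an interior point of its range. A transformation $G\in C^2$ with $G'>0$ would give $r_0\le|G''(f)|/G'(f)$. Hence $f\notin T$.

**Proposition 11.** *Consider the polynomials of degree at most $d$ in $n$ variables.*

1. *The equality $T=H_c$ holds on every open convex set if and only if $d\le2$.*
2. *Each of the equalities $D=H_c$, $H_c=H\cap P$ and $H\cap P=P$ holds on every open convex set if and only if $n=1$ or $d\le3$.*

*Proof.* The case $d\le2$ of statement 1 is due to Schaible [13]. The case $d\le3$ of statement 2 is Proposition 5.

If $n=1$, every stationary point of a pcx polynomial is a local minimum, and $f''\ge0$ near it. Hence $P\subset D$, and (1.1) gives the three equalities.

The remaining cases are excluded by Examples 1–4, with extra variables added on which $f$ does not depend. ∎

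For $n\ge2$ the outcome is shown in the following diagram. Each arrow is a strict inclusion, labeled with the example that shows it to be strict.

$$\begin{array}{ll}
d\le2:& T=D=H_c=H\cap P=P\\[8pt]
d=3:& T\xrightarrow{\ 4\ }D=H_c=H\cap P=P\\[8pt]
d\ge4:& T\xrightarrow{\ 4\ }H_c\xrightarrow{\ 2\ }H\cap P\xrightarrow{\ 1\ }P,\qquad D\xrightarrow{\ 3\ }H_c
\end{array}$$
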